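\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{Online Timely Status Updates over Gilbert-Type Fading Channels for Unit-Battery Energy Harvesting Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The long term average age of information (AoI) is minimized for a sensor with a unit-sized battery, Poisson energy arrivals and no feedback, whose updates are erased by a channel that fades in {\it continuous time}. The channel is assumed to regenerate at erasures, with a conditional erasure probability that is smooth, nonincreasing and convex in the time lag and has a nonincreasing second derivative. This covers independent erasures, Gilbert's burst model, and every finite reversible Markov channel with one lossy state. On such channels, waiting changes the joint law of the erasures, and the problem is in general not convex. A {\it threshold} policy is nevertheless shown to be optimal among all online policies, for every erasure probability $q\in(0,1)$ and every fading speed. The threshold is a function of one recursively updated scalar, and is obtained from a geometrically convergent value iteration and a bisection. Its infimum is determined exactly, and so is the class of channels for which this infimum is positive. Policies with i.i.d.\ times between transmissions, including the greedy one, are shown to be strictly suboptimal on every channel considered. For independent erasures, the same is shown for all renewal policies, which corrects a theorem of Arafa, Yang, Ulukus and Poor.
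\end{abstract}

\section{Introduction}

We study an energy harvesting sensor that stores at most one unit of energy and never learns whether its status updates are delivered. The channel fades in real time, so two updates sent close together tend to be lost together. We look for the online policy with the smallest long term average AoI, the AoI being the age of the freshest update held by the destination.

For Poisson energy arrivals and a perfect channel, the optimal threshold for a unit battery is found in \cite{wu,bu}, and finite batteries are treated in \cite{arafa-finite,bsum}. For independent erasures, the infinite battery problem is solved in \cite{feng}. Reference \cite{bu} proposes, for a sensor without feedback, to compare the {\it expected} AoI with a threshold, and gives lower bounds on the resulting performance. The closest work is \cite{source}, with its journal version \cite{journal}. These papers consider a unit battery and independent erasures with probability $q$, and state that a renewal policy is optimal: a constant threshold for $q\leq\frac12$, and greedy transmission for $q>\frac12$. Time-correlated fading has been studied in discrete time for transmitters that observe the channel, through acknowledgments or delayed sensing in \cite{yao}, and through probing in \cite{jaiswal}.

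In this paper, we solve the problem of \cite{source} for a class of channels {\it with memory}, specified in Assumption~\ref{as}. It contains independent erasures, the continuous time version of Gilbert's model \cite{gilbert}, and all finite reversible Markov channels with one lossy state. Theorem~\ref{thm_main} shows that the sensor should transmit as soon as it has energy and the time since its last attempt reaches a threshold, which depends on the past through a single number. The infimum of this threshold is an explicit constant $\gamma$. For on--off Markov fading, $\gamma$ is positive and does not depend on $q$. The sensor then keeps its attempts at least $\gamma$ apart, however lossy the channel and however large the expected AoI. Theorem~\ref{thm_rnwl} shows that the dependence on the past cannot be dropped on any of these channels. In particular, \cite[Theorem 1]{source} does not hold as stated, and greedy transmission is never optimal.

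The main difficulty is that channel memory destroys convexity. The value function is concave, so the cost of the next decision could have several local minima. We exclude this by finding a bound on the curvature of the value function that is preserved by dynamic programming.

\section{System Model and Problem Formulation}

Energy units arrive as a Poisson process of rate $1$, and those that find the battery full are lost. An attempt uses one unit, carries a fresh measurement, and is either erased or delivered at once. Let $0=l_0<l_1<\dots$ be the attempt times, and let $x_n\triangleq l_n-l_{n-1}$. Just after time $0$, the battery is empty and the AoI is zero.

A policy is {\it online} if each $l_n$ is a stopping time of the filtration generated by the energy arrivals and the sensor's private randomness. No moment condition is imposed. With $\tau_n$ denoting the time from $l_{n-1}$ to the next energy arrival, energy causality reads
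\begin{align}
x_n\geq\tau_n,\quad\forall n. \label{eq_caus}
\end{align}
By the strong Markov property, $\tau_n\sim\exp(1)$ is independent of the history up to $l_{n-1}$. We write $\tau$ for a generic $\exp(1)$ variable.

\begin{assumption} \label{as}
Given the energy arrivals and the sensor's randomness, attempts made at times $0<t_1<\dots<t_j$ are all erased with probability
\begin{align}
q\prod_{i=2}^{j}\rho(t_i-t_{i-1}). \label{eq_chan}
\end{align}
Here $q\in(0,1)$, $\rho$ is twice continuously differentiable on $[0,\infty)$, and $q\leq\rho(x)<1$ for $x>0$. The function $h\triangleq-\rho'$ is nonnegative, nonincreasing and convex.
\end{assumption}

Thus $\rho(x)$ is the probability of an erasure $x$ time units after an erasure, and (\ref{eq_chan}) is the product rule of a regenerative phenomenon \cite{kingman}. Independent erasures correspond to $\rho\equiv q$. For another example, let the channel state be a stationary, irreducible and reversible continuous time Markov chain with finitely many states. Suppose that attempts are erased independently with probability $\epsilon\in(0,1]$ in one state, whose stationary probability is $\pi<1$, and are delivered in all other states. The Markov property gives (\ref{eq_chan}) with $q=\epsilon\pi$. The spectral decomposition gives $\rho(x)=q+\sum_jc_je^{-\kappa_jx}$ with $c_j\geq0$ and $\kappa_j>0$, so Assumption~\ref{as} holds. With two states this is Gilbert's model.

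Let $a(t)$ be the AoI and let $r(T)\triangleq\int_0^Ta(t)dt$. The problem is to find
\begin{align}
\lambda^*\triangleq\inf\ \limsup_{T\to\infty}\frac1T\E[r(T)], \label{opt}
\end{align}
where the infimum is over online policies satisfying (\ref{eq_caus}), and to find a policy that attains it.

\section{Key Characteristic of the Optimal Solution: Threshold Structure}

We begin by reducing the history to one number. Define
\begin{align}
m_0=0,\qquad m_n=z(x_n,m_{n-1}),\qquad z(x,m)\triangleq x+\rho(x)m.
\end{align}
For $t\in[l_n,l_{n+1})$ and $j\leq n$, the interval $x_j$ is part of $a(t)$ exactly when attempts $j,\dots,n$ are all erased. By (\ref{eq_chan}), the expected AoI given the sensor's information is therefore
\begin{align}
\hat a(t)=t-l_n+q\sum_{j=1}^nx_j\prod_{i=j+1}^n\rho(x_i)=t-l_n+qm_n.
\end{align}
For $\rho\equiv q$, this is the statistic used in \cite{bu}. We have $\E[r(T)]=\E\int_0^T\hat a(t)dt$, and the $n$th interval contributes $\frac12x_n^2+qm_{n-1}x_n$ to the area under $\hat a$.

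This area is not convex unless $\rho$ is constant. Over the first three intervals, its Hessian in $(x_1,x_2)$ has determinant $1+qx_1x_3\rho''(x_2)-q^2(1-x_3h(x_2))^2$, which is negative if $h(x_2)>0$ and $x_3$ is large.

Next, let $X_t\triangleq\max\{\tau,t\}$ and
\begin{align}
L(t)\triangleq\frac{\E[X_t^2]}{2\E[X_t]}=\frac{\frac12t^2+(t+1)e^{-t}}{t+e^{-t}},\qquad S(t)\triangleq\frac{\E[X_t]}{\E[1-\rho(X_t)]}.
\end{align}
The function $L$ has minimum $L(\lambda_0)=\lambda_0$, where $\lambda_0\approx0.9012$ solves $e^{-\lambda_0}=\frac12\lambda_0^2$ \cite{wu,bu}. The quantity $S(t)$ is the mean time from an erasure to the next delivery under the constant threshold $t$. Lemma~\ref{lem_const} in the Appendix shows that $S$ has a unique minimizer $\gamma\geq0$. Put $S_*\triangleq S(\gamma)$ and $u(x)\triangleq x-S_*(1-\rho(x))$.

As in \cite{source}, we use the parametric method of \cite{dinkelbach}, and subtract $\lambda$ from the cost per unit time. With $b\triangleq\lambda-qS_*$, define for a function $v$
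\begin{align}
\phi(x,m)&\triangleq\tfrac12x^2-bx+qm\,u(x)+v(z(x,m)), \\
(\cT v)(m)&\triangleq\E\Big[\inf_{x\geq\tau}\phi(x,m)\Big].
\end{align}
This is the dynamic programming operator with a linear part of the value function removed. Indeed, with $V(m)\triangleq qS_*m+v(m)$,
\begin{align}
\phi(x,m)-v(m)=\tfrac12x^2+qmx-\lambda x+V(z(x,m))-V(m). \label{eq_tel}
\end{align}
For differentiable $v$, we write $s(m)\triangleq S_*+v'(m)/q$. Our main result follows. Its proof is in the Appendix.

\begin{theorem} \label{thm_main}
Under Assumption~\ref{as}, the following hold for problem (\ref{opt}).
\begin{enumerate}
\item[(a)] $\lambda_0+qS_*\leq\lambda^*\leq L(\gamma)+qS_*\leq1+qS_*$.
\item[(b)] Let $b\in[\lambda_0,1]$, $v_0=0$ and $v_{n+1}=\cT v_n$. Then $v_n-v_n(0)$ converges geometrically, uniformly on bounded sets, to a concave, nondecreasing, Lipschitz and continuously differentiable function $v$. It satisfies $\cT v=v+p(\lambda)$, where the constant $p(\lambda)$ has the sign of $\lambda^*-\lambda$.
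\item[(c)] Take this $v$ at $\lambda=\lambda^*$. For each $m\geq0$, the equation
\begin{align}
x+qm+q\,s(z(x,m))\big(1-mh(x)\big)=\lambda^* \label{eq_foc}
\end{align}
has at most one solution $x\geq0$. Call it $\theta(m)$, and put $\theta(m)=0$ if there is none. Then $\max\{\tau,\theta(m)\}$ is the unique minimizer of $\phi(\cdot,m)$ on $[\tau,\infty)$, and the policy
\begin{align}
x_n=\max\{\tau_n,\theta(m_{n-1})\} \label{eq_pol}
\end{align}
is optimal among all online policies.
\item[(d)] The function $\theta$ is continuous, $\gamma\leq\theta(m)\leq1$, and $\theta(m)\to\gamma$ as $m\to\infty$. Also $z(x,m)>0.6$ whenever $x\geq\theta(m)$. Finally, $\gamma<\lambda_0$, and
\begin{align}
\gamma>0\iff h(0)>1-\E[\rho(\tau)]. \label{eq_phase}
\end{align}
\end{enumerate}
\end{theorem}

Part (a) places $\lambda^*$ in an explicit interval of length less than $0.1$, and part (b) allows bisection within it. Condition (\ref{eq_phase}) says exactly when the policy keeps a minimum spacing between attempts in all states. It holds whenever $\rho(0)=1$, since then $1-\E[\rho(\tau)]=\E[h(\tau)]<h(0)$.

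\section{Renewal Policies: Strict Suboptimality}

We now compare (\ref{eq_pol}) with policies that forget the past. Following \cite{source}, an {\it epoch} is the time between consecutive deliveries, and a {\it renewal policy} is one whose epoch lengths $y_1,y_2,\dots$ are i.i.d.

\begin{theorem} \label{thm_rnwl}
Under Assumption~\ref{as}, every online policy with i.i.d.\ $x_n$'s has average AoI strictly larger than $\lambda^*$. If $\rho\equiv q$, so does every renewal policy.
\end{theorem}

\begin{IEEEproof}
Let the $x_n$'s be i.i.d.\ copies of $x$. We may assume $\E[x^2]<\infty$, since otherwise even the time since the last attempt has infinite long term mean. Then $m_n$ converges in law to $M=\sum_{j\geq1}x_j\prod_{i<j}\rho(x_i)$, and $\E[m_n]\to\E[M]=\E[x]/\E[1-\rho(x)]$. By the ergodic theorem and Fatou's lemma, the average AoI is at least
\begin{align*}
\Lambda\triangleq\frac{\E[x^2]}{2\E[x]}+q\E[M].
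\end{align*}
Take $v$ at $\lambda=\lambda^*$, and let $\delta_n=\phi(x_n,m_{n-1})-\phi(\max\{\tau_n,\theta(m_{n-1})\},m_{n-1})\geq0$. By $\cT v=v$ and (\ref{eq_tel}), $\E[\delta_n]\to(\Lambda-\lambda^*)\E[x]$. Hence $\Lambda\geq\lambda^*$. In particular,
\begin{align}
L(t)+qS(t)\geq\lambda^*,\quad\forall t\geq0. \label{eq_const}
\end{align}

Suppose that $\Lambda=\lambda^*$, and let $(x,\tau,M)$ be a weak limit point of $(x_n,\tau_n,m_{n-1})$. Since $\E[\delta_n]\to0$, continuity and the uniqueness in Theorem~\ref{thm_main}(c) give $x=\max\{\tau,\theta(M)\}$. Each of $x$ and $\tau$ is independent of $M$, so $\theta(M)+e^{-\theta(M)}=\E[x|M]$ is constant. Thus $\theta(M)$ is constant. As $M$ is unbounded, the constant is $\gamma$, and $\lambda^*=L(\gamma)+qS(\gamma)$.

If $\gamma>0$, then $S'(\gamma)=0$, while $L'(\gamma)=(1-e^{-\gamma})(\gamma-L(\gamma))/\E[X_\gamma]<0$ because $\gamma<\lambda_0$. This contradicts (\ref{eq_const}). If $\gamma=0$, then $\rho(0)<1$ and $x=\tau$. The variable $\tau+\rho(\tau)M$ has the law of $M$ and exceeds $0.6$ by Theorem~\ref{thm_main}(d). The essential infimum $\mu$ of $M$ then satisfies $0.6\leq\mu\leq\rho(0)\mu$, again a contradiction.

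Now let $\rho\equiv q$, and let the $y_i$'s be i.i.d.\ and, without loss of generality, finite. It suffices to show that the $x_n$'s are i.i.d. This is a known property of thinning \cite{yannaros}, and we include a proof. Put $g(\eta)=\E[e^{-\eta y_1}]$ and $Q=g/((1-q)(1-g))$. Any $n$ given attempts are all delivered with probability $(1-q)^n$, independently of their times, so
\begin{align*}
\E\sum_{0=j_0<j_1<\dots<j_n}\ \prod_{i=1}^ne^{-\eta_i(l_{j_i}-l_{j_{i-1}})}=\prod_{i=1}^nQ(\eta_i).
\end{align*}
Take the $\eta_i$'s large enough that $Q(\eta_i)<1$. Apply the identity with $\eta_i$ repeated $n_i$ times, multiply by $\prod_i(-1)^{n_i-1}$, and sum over all $n_i\geq1$. The sum converges absolutely. A block of $d$ intervals can be cut into $n_i$ nonempty consecutive parts in $\binom{d-1}{n_i-1}$ ways, so only blocks with $d=1$ survive. Hence $\E[\prod_ie^{-\eta_ix_i}]=\prod_iQ(\eta_i)/(1+Q(\eta_i))$, and the $x_i$'s are i.i.d.
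\end{IEEEproof}

We close the section with two examples. First, let $\rho\equiv q$. The left side of (\ref{eq_foc}) then depends only on $x+qm$, so $\theta(m)=\max\{\theta(0)-qm,0\}$. The sensor transmits once it has energy and $\hat a(t)\geq\theta(0)\in(0.6,1]$, which is a rule of the form proposed in \cite{bu}. Its inter-update times have bounded second moments, and it is strictly better than every renewal policy. This contradicts Theorem 1 of \cite{source,journal} for every $q\in(0,1)$. The argument in \cite{source} requires a genie-aided sensor to repeat one rule at all attempts of an epoch. That requirement excludes policies such as (\ref{eq_pol}), which need no genie.

Second, consider on--off Markov fading, for which $\rho(x)=q+(1-q)e^{-\kappa x}$. Here $\gamma>0$. Lemma~\ref{lem_const} gives $S_*h(\gamma)=1$, and substituting into $S_*=S(\gamma)$ yields
\begin{align}
e^{\kappa\gamma}-1-\kappa\gamma=\frac{\kappa^2e^{-\gamma}}{1+\kappa},\qquad S_*=\frac{e^{\kappa\gamma}}{(1-q)\kappa}. \label{eq_onoff}
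\end{align}
The minimum spacing $\gamma$ is thus independent of $q$. Policy (\ref{eq_pol}) is no longer a threshold on the expected AoI, because such a rule would stop waiting once $m$ is large. For $\kappa=1$ we find $\gamma\approx0.646$ and $L(\gamma)\approx0.916$, so Theorem~\ref{thm_main}(a) determines $\lambda^*$ to within about $0.015$ for all $q$. As $\kappa\to0$, (\ref{eq_onoff}) gives $\gamma=\lambda_0+O(\kappa)$. Since $L'(\lambda_0)=0$,
\begin{align}
\lambda^*=\lambda_0+\frac{qe^{\kappa\gamma}}{(1-q)\kappa}+O(\kappa^2),
\end{align}
uniformly in $q$. For any fixed $\kappa$, the greedy policy exceeds $\lambda^*$ by at least $q(S(0)-S_*)=\frac{q}{1-q}\cdot\frac{1+\kappa-e^{\kappa\gamma}}{\kappa}>0$. This additive loss is unbounded as $q\to1$.

\section{Conclusion}

An age-optimal online policy has been found for a unit-battery sensor with Poisson energy arrivals and no feedback, on every channel satisfying Assumption~\ref{as}. It is a threshold policy driven by one scalar, and policies with i.i.d.\ times between attempts are strictly worse. Channel memory can make waiting worthwhile at arbitrarily large expected AoI, and (\ref{eq_phase}) identifies when the threshold stays bounded away from zero. Larger batteries and channels with several lossy states are not covered, and it has not been determined whether the convexity of $h$ is necessary.

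\appendix[Proof of Theorem~\ref{thm_main}]

We first study constant thresholds. We then define a class of functions $v$ for which $\phi(\cdot,m)$ has a single local minimum, and show that value iteration stays in this class and converges. Lastly, we compare the limit with an arbitrary policy. We repeatedly use the identity $\frac{d}{dt}\E[g(X_t)]=(1-e^{-t})g'(t)$.

\subsection{Constant Thresholds}

The function $h$ is convex and decreases to $0$, so it is strictly decreasing where it is positive. Hence, for $s\geq0$, the convex function $\psi(x,s)\triangleq x+s\rho(x)$ has the unique minimizer
\begin{align*}
\ell(s)\triangleq\min\{x\geq0:sh(x)\leq1\},
\end{align*}
which is continuous and nondecreasing in $s$. Let $F(s)\triangleq\E[\min_{x\geq\tau}\psi(x,s)]-s$. This function is continuous, $F(0)=1$, and its slope is at most $-\E[1-\rho(\tau)]<0$. It therefore has a unique root. We also note that
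\begin{align}
h(x)^2\leq2\rho(x)\rho''(x), \label{eq_h2}
\end{align}
which follows by integrating $h(x+t)\geq\max\{h(x)-t\rho''(x),0\}$ over $t\geq0$.

\begin{lemma} \label{lem_const}
The function $S$ has a unique minimizer $\gamma$. The value $S_*=S(\gamma)$ is the root of $F$, $\gamma=\ell(S_*)<\lambda_0$, and (\ref{eq_phase}) holds. Moreover, $S(t)\leq S(1)$ for $t\in[\gamma,1]$, and
\begin{align}
\Delta\triangleq1-S_*h(1)\in(0,1],\qquad1-S(1)h(1)\geq\Delta/2. \label{eq_Delta}
\end{align}
\end{lemma}

\begin{IEEEproof}
Define $S_*$ as the root of $F$ and $\gamma$ as $\ell(S_*)$. Then $\E[u(X)]\geq0$ for every $X\geq\tau$, with equality if and only if $X=X_\gamma$. Thus $\gamma$ is the unique minimizer of $S$, and $S(\gamma)=S_*$. If $\gamma=0$, then $h(0)S(0)\leq1$. If $\gamma>0$, then $h(0)S(0)\geq h(0)S_*>1$. This is (\ref{eq_phase}).

Suppose $\gamma>0$. The function $u'=1-S_*h$ is concave, vanishes at $\gamma$, and is positive beyond it. So $u'(x)\leq u''(\gamma)(x-\gamma)$ with $u''(\gamma)>0$, and the inequality is strict for large $x$. As $u(0)\leq0$,
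\begin{align*}
0=\E[u(X_\gamma)]=u(0)+\int_0^\gamma u'(x)dx+\int_\gamma^\infty e^{-x}u'(x)dx<u''(\gamma)\left(e^{-\gamma}-\tfrac12\gamma^2\right).
\end{align*}
Hence $\gamma<\lambda_0<1$ in all cases, which also gives $\Delta>0$.

The function $t\mapsto\E[X_t-S(1)(1-\rho(X_t))]$ has derivative $(1-e^{-t})(1-S(1)h(t))$, whose sign can change only from negative to positive. The function is nonpositive at $\gamma$ and at $1$, and hence between them. This gives $S(t)\leq S(1)$.

Finally, $1-\rho(x)-h(1)x$ is nondecreasing on $[0,1]$. Comparing its means at $X_1$ and $X_\gamma$ gives
\begin{align*}
(1-S(1)h(1))\,\E[1-\rho(X_1)]\geq\Delta\,\E[1-\rho(X_\gamma)].
\end{align*}
Since $\E[1-\rho(X_1)]\leq\E[X_1]/S_*\leq2\E[X_\gamma]/S_*=2\E[1-\rho(X_\gamma)]$, (\ref{eq_Delta}) follows.
\end{IEEEproof}

\subsection{A Class of Value Functions}

Fix $\lambda$ with $b\in[\lambda_0,1]$. Since $qS_*+\ell(S_*)<\lambda$, there is a unique $\bar s>S_*$ with $q\bar s+\ell(\bar s)=\lambda$. Put
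\begin{align}
\bar x\triangleq\ell(\bar s),\qquad k\triangleq\min\left\{\tfrac12,\tfrac25qS_*\Delta\right\}.
\end{align}
Let $\cV$ be the set of concave, nondecreasing, continuously differentiable functions $v$ on $[0,\infty)$ such that
\begin{enumerate}
\item[(V1)] $s(m)\leq\min\{\bar s,S(1)\}$ for all $m$;
\item[(V2)] $v'(m)+k\log m$ is nondecreasing on $(0,\infty)$;
\item[(V3)] $v'(0)\leq b-0.23$;
\item[(V4)] $\E[v(\tau)]-v(0)\leq0.133$.
\end{enumerate}
Condition (V2) is the curvature bound. The other three locate the stationary points of $\phi$.

Fix $v\in\cV$. Write $z=z(x,m)$ and $D=1-s(z)h(x)\leq1$. Then
\begin{align}
H(x,m)\triangleq\partial_x\phi(x,m)=x+qmD+qs(z)-\lambda=x+qmD-(b-v'(z)). \label{eq_H}
\end{align}
At $\lambda=\lambda^*$, the equation $H=0$ is (\ref{eq_foc}).

\begin{lemma} \label{lem_loc}
If $H(x,m)\geq0$, then $z>0.6$, $b-v'(z)>0.6$, $x\geq\ell(s(z))\geq\gamma$ and $D\geq0$.
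\end{lemma}

\begin{IEEEproof}
We first show that $b-v'(t)>t$ for $t\leq0.6$. For $t<0.23$, this follows from (V3). For larger $t$, the bound $v(\tau)-v(0)\geq v'(t)\min\{\tau,t\}$ and (V4) give $t+v'(t)\leq t+0.133/(1-e^{-t})$. The right side is convex, and is less than $0.878$ at $t=0.23$ and less than $0.895$ at $t=0.6$. Since $b>0.9$, the claim follows.

If $H\geq0$, then $b-v'(z)\leq x+qm\leq z$. So $z>0.6$, and $b-v'(z)\geq b-v'(0.6)>0.6$. If we had $x<\ell(s(z))$, then $D<0$ and $H<\bar x+q\bar s-\lambda=0$. Thus $x\geq\ell(s(z))$, and $D\geq0$.
\end{IEEEproof}

At a zero $(x,m)$ of $H$, define
\begin{gather*}
w=qmD,\qquad A=mh(x),\qquad C=qm\,s(z)\rho''(x),\qquad\omega=\frac{\rho(x)m}{z}=1-\frac xz,\qquad P=1-e^{-x},\\
\Phi=1+C-\frac{k(1-A)^2}{z},\qquad U=w-k\omega(1-A),\qquad G=m\,\E\left[1-\frac{m\rho(X_x)^2}{z(X_x,m)}\right].
\end{gather*}
The next lemma is the central estimate. Its first inequality makes every stationary point a strict local minimum. Its second will show that the curvature created by moving the threshold fits within (V2).

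\begin{lemma} \label{lem_key}
At every zero of $H$ we have $\Phi>0$. If also $m>0$, then $PU^2\leq kG\Phi$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq_H}) and Lemma~\ref{lem_loc},
\begin{align}
k<x+w\leq1,\qquad0\leq w\leq\rho(x)m,\qquad z>k,\qquad\gamma\leq x\leq1. \label{eq_basic}
\end{align}
If $A\leq1$, then $\Phi\geq1-k(1-A)/z\geq1-k/z>0$. If $A>1$, then (\ref{eq_h2}) gives
\begin{align*}
\frac{k(1-A)^2}{z}\leq\frac{kmh(x)^2}{\rho(x)}\leq2km\rho''(x)\leq\tfrac45C,
\end{align*}
so $\Phi\geq1+C/5$. This proves the first claim.

Now let $m>0$, and put $Y=qm(1-s(z)h(1))$ and $Z=km/S_*$. Since $\rho''$ is nonincreasing, $0\leq h(x)-h(1)\leq(1-x)\rho''(x)$. Hence
\begin{align}
w\leq1-x,\qquad0\leq Y-w\leq(1-x)C. \label{eq_Y}
\end{align}
By (V1) and (\ref{eq_Delta}), $Y\leq qm\Delta\leq2Y$. The choice of $k$ then gives
\begin{align}
Z\leq\tfrac45Y,\qquad\text{and}\qquad Z\geq\tfrac25Y\ \text{ if }k<\tfrac12. \label{eq_Z}
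\end{align}
The fraction inside $G$ is at most $\rho(X_x)$, and also at most $m/(m+X_x)$. Furthermore, $\E[1-\rho(X_x)]\geq\E[1-\rho(X_\gamma)]\geq1/S_*$, and $D\geq0$ gives $h(x)\leq1/S_*$. Therefore
\begin{align}
kG\geq Z\geq kA,\qquad G\geq\E\left[\frac{mX_x}{m+X_x}\right]\geq\frac{mx}{m+x}\geq\omega x. \label{eq_G}
\end{align}
We need two numerical facts. The first is $\E[\tau/(1+\tau)]=0.4036\ldots>\frac25$. The second is
\begin{align}
P(1-x)\leq\tfrac15. \label{eq_fifth}
\end{align}
Indeed, the left side is largest where $e^x=2-x$. There $x>0.442$, and its value is $(1-x)^2/(2-x)<0.2$.

{\it Case 1: $A\leq1$ and $U\leq0$.} Here $|U|\leq k\omega-w$. If $x\geq k$, then $k\omega\leq k(1-k/z)$. If $x<k$, then $w>k-x$ gives $k\omega-w\leq x(1-k/z)$. Either way $|U|\leq k\Phi$. Also $|U|\leq k\omega$ and $P\leq x$. By (\ref{eq_G}), $PU^2\leq k^2\omega x\Phi\leq kG\Phi$.

{\it Case 2: $A\leq1$ and $U>0$.} By (\ref{eq_basic}), $\omega\geq w/z$, so $U\leq w(1-k(1-A)/z)$. The last factor is at most $\min\{1,\Phi\}$. Thus $PU^2\leq Pw^2\Phi\leq w\Phi/5$, and it suffices to show $kG\geq w/5$. If $k<\frac12$, then $kG\geq Z\geq\frac25Y\geq\frac25w$. If $k=\frac12$, then $w\leq\min\{m,1\}$ and (\ref{eq_G}) give $G\geq w\E[\tau/(1+\tau)]\geq\frac25w$.

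{\it Case 3: $A>1$ and $k<\frac12$.} By (\ref{eq_Z}), $Z=cY$ with $c\in[\frac25,\frac45]$. Then $0\leq U\leq w+Z=(1+c)w+c(Y-w)$. The Cauchy--Schwarz inequality, (\ref{eq_Y}) and (\ref{eq_fifth}) give
\begin{align*}
PU^2\leq PY\left[(1+c)^2w+c^2(Y-w)\right]\leq\frac Y5\left[(1+c)^2+c^2C\right]\leq cY\left(1+\frac C5\right)\leq kG\Phi,
\end{align*}
where we used $(1+c)^2\leq5c$ on $[\frac25,\frac45]$.

{\it Case 4: $A>1$ and $k=\frac12$.} By the Cauchy--Schwarz inequality, $U^2\leq A[w^2+k^2(A-1)]\leq G[w^2+kZ]$. By (\ref{eq_Y}), (\ref{eq_Z}) and (\ref{eq_fifth}), $Pw^2\leq\frac15$ and $PZ\leq\frac4{25}(1+C)$. Hence $PU^2\leq kG[\frac25+\frac4{25}(1+C)]\leq kG\Phi$.
\end{IEEEproof}

\begin{lemma} \label{lem_thr}
For $v\in\cV$, there is a continuous function $\theta:[0,\infty)\to[\gamma,1]$ such that $H(x,m)<0$ for $x<\theta(m)$ and $H(x,m)>0$ for $x>\theta(m)$.
\end{lemma}

\begin{IEEEproof}
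By (V2), the difference quotients of $H(\cdot,m)$ at a zero have the form $1+C-q\sigma(1-A)^2+o(1)$ with $0\leq\sigma\leq k/(qz)$. They are at least $\Phi+o(1)$. So every zero is a strict upward crossing, and there is at most one zero. It lies in $[\gamma,1]$ by (\ref{eq_basic}). If there is none, then $H>0$ everywhere because $H\to\infty$ as $x\to\infty$. In that case $\theta(m)=0$, and $\gamma=0$ by Lemma~\ref{lem_loc}. Continuity holds because $\theta(m)$ is the unique minimizer over $[0,1]$ of the jointly continuous function $\phi$.
\end{IEEEproof}

\subsection{One Step of Value Iteration}

\begin{lemma} \label{lem_inv}
If $v\in\cV$, then $\cT v$ is concave, nondecreasing and continuously differentiable, and satisfies (V1)--(V3).
\end{lemma}

\begin{IEEEproof}
Concavity holds because $\phi(x,\cdot)$ is concave for every $x$. By Lemma~\ref{lem_thr}, the minimizer in $\cT v(m)$ is unique and equals $X=X_{\theta(m)}$. Write $z_X=z(X,m)$. Lemma~\ref{lem_loc} applies at $x=X$. By the envelope theorem, $(\cT v)'(m)=\E[qu(X)+\rho(X)v'(z_X)]$, which is continuous and nonnegative. Equivalently,
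\begin{align}
s_+(m)\triangleq S_*+(\cT v)'(m)/q=\E[\psi(X,s(z_X))]. \label{eq_splus}
\end{align}

{\it Condition (V3).} We have $\E[u(X)]=\int_\gamma^{\theta(m)}(1-e^{-t})u'(t)dt\leq e^{-1}$ and $v'(z_X)<b-0.6$. Thus $(\cT v)'\leq b-0.6+e^{-1}<b-0.23$.

{\it Condition (V1).} Since $S(\theta(m))\leq S(1)$, we have $s_+(m)\leq\E[\psi(X,S(1))]\leq S(1)$. For the other bound, write $s=s(z_X)$. We claim that $\psi(X,s)\leq\psi(X_{\bar x},\bar s)$. If $X\leq\bar x$, then $\ell(s)\leq X\leq\bar x=X_{\bar x}$, so $\psi(X,s)\leq\psi(\bar x,s)\leq\psi(\bar x,\bar s)$. If $X=\tau>\bar x$, the claim follows from $s\leq\bar s$. Otherwise $X=\theta(m)>\bar x$ is a zero of $H$, so $X+qs\leq\lambda=\bar x+q\bar s$. Since $\rho\geq q$,
\begin{align*}
\psi(X,s)\leq\bar x+q(\bar s-s)+\rho(\bar x)s\leq\psi(\bar x,\bar s)\leq\psi(X_{\bar x},\bar s).
\end{align*}
Taking expectations in the claim gives $s_+(m)\leq\bar s+F(\bar s)\leq\bar s$.

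{\it Condition (V2).} Assume first that $s$ is continuously differentiable on $(0,\infty)$, and put $\sigma=-s'$. Then $0\leq\sigma(t)\leq k/(qt)$. Fix $m>0$. Suppose that $x=\theta(m)>0$, and put
\begin{align*}
N=D-\sigma(z)\rho(x)(1-A),\qquad\Phi_\sigma=1+C-q\sigma(z)(1-A)^2\geq\Phi>0.
\end{align*}
At $(x,m)$ we have $\partial_mH=qN$ and $\partial_xH=\Phi_\sigma$, so $\theta'(m)=-qN/\Phi_\sigma$. The derivative of the right side of (\ref{eq_splus}) with respect to the threshold is $PN$. Hence
\begin{align}
-s_+'(m)=\E\left[\rho(X)^2\sigma(z_X)\right]+\frac{PqN^2}{\Phi_\sigma}. \label{eq_ric}
\end{align}
The last term and the contribution of the event $\{\tau\leq x\}$ to the first term add up to
\begin{align*}
P\max_{\xi\in\mathbb R}\left\{\sigma(z)\big(\rho(x)+(1-A)\xi\big)^2-2D\xi-\frac{1+C}{q}\xi^2\right\},
\end{align*}
which is nondecreasing in $\sigma(z)$. We therefore get an upper bound on (\ref{eq_ric}) by replacing $\sigma(t)$ with $k/(qt)$ throughout. This turns $N$ into $U/(qm)$ and $\Phi_\sigma$ into $\Phi$. By Lemma~\ref{lem_key},
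\begin{align*}
-s_+'(m)\leq\frac{k}{qm}-\frac{kG}{qm^2}+\frac{PU^2}{qm^2\Phi}\leq\frac{k}{qm}.
\end{align*}
Suppose instead that $\theta(m)=0$. Then either $H(0,m)>0$, or $H(0,m)=0$ and $\partial_xH(0,m)>0$. In both cases $\theta(m+\eta)=O(|\eta|)$, and this shift of the threshold changes (\ref{eq_splus}) by $O(\eta^2)$. So (\ref{eq_ric}) holds without its last term, and the same bound follows from $z_X\geq\rho(X)m$. This proves (V2) for $\cT v$.

For general $v\in\cV$, define $v_\eta(0)=v(0)$ and $v_\eta'(m)=\eta^{-1}\int_0^\eta v'(me^t)dt$. Then $v_\eta\in\cV$, its derivative is continuously differentiable on $(0,\infty)$, and $0\leq v'-v_\eta'\leq k\eta$. Thus $|\cT v_\eta(m)-\cT v(m)|\leq k\eta(2+m)$. Condition (V2) says that adding $km\log m$ gives a convex function, so it passes to the limit $\eta\to0$.
\end{IEEEproof}

\subsection{Convergence}

Let $f(t)\triangleq\E[\frac12X_t^2-bX_t]$, so that $f'(t)=(1-e^{-t})(t-b)$. Since $\E[u(X)]\geq0$ for $X\geq\tau$, with equality at $X_\gamma$, we have $f(b)\leq v_1\leq f(\gamma)$. The operator $\cT$ is monotone and commutes with adding constants. Hence
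\begin{align}
f(b)\leq v_{n+1}-v_n\leq f(\gamma)\leq f(0),\quad\forall n. \label{eq_incr}
\end{align}
If $v_n$ is nondecreasing, then $v_{n+1}(0)\geq f(b)+\E[v_n(\tau)]$, and so
\begin{align*}
\E[v_n(\tau)]-v_n(0)\leq f(0)-f(b)\leq\int_0^1(1-t)(1-e^{-t})dt=\tfrac12-e^{-1}<0.133.
\end{align*}
This is (V4). As $v_0\in\cV$, Lemma~\ref{lem_inv} and induction give $v_n\in\cV$ for all $n$.

We next show that $\cT$ contracts differences of members of $\cV$, using the weighted seminorm argument of \cite{hm}. Let $\bar\rho=\E[\rho(\tau)]<1$ and $\bar m=8/(1-\bar\rho)$. Under any threshold in $[0,1]$, the state following $m$ has mean at most $2+\bar\rho m$. Choose $t_0\geq1$ with $\bar mh(t_0)<1$. For $m\leq\bar m$ and $\tau\geq t_0$, the next state is $z(\tau,m)\geq\tau$, whose slope in $\tau$ lies in $(0,1]$. Its law therefore dominates the measure $e^{-t}dt$ on $[t_0+\bar m,\infty)$, which has mass $\varepsilon=e^{-t_0-\bar m}$. Put $\beta=\varepsilon/8$ and
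\begin{align*}
\|g\|\triangleq\sup_{m,\tilde m}\frac{|g(m)-g(\tilde m)|}{1+\beta(m+\tilde m)}.
\end{align*}
This is finite for Lipschitz $g$. Take $v,\tilde v\in\cV$, and put $g=v-\tilde v$. Let $\zeta$ be the state following $m$ under the threshold of $\tilde v$, and let $\tilde\zeta$ be the state following $\tilde m$ under the threshold of $v$. If $\Sigma=m+\tilde m\leq\bar m$, couple them to agree with probability at least $\varepsilon$. Then
\begin{align*}
(\cT v-\cT\tilde v)(m)-(\cT v-\cT\tilde v)(\tilde m)\leq\E[g(\zeta)-g(\tilde\zeta)]\leq\|g\|\left[1-\varepsilon\mathbf 1\{\Sigma\leq\bar m\}+\beta(4+\bar\rho\Sigma)\right].
\end{align*}
The bracket equals $1-\frac\varepsilon2+\beta\bar\rho\Sigma$ if $\Sigma\leq\bar m$, and is at most $1+\beta\frac{1+\bar\rho}{2}\Sigma$ if $\Sigma>\bar m$. In both ranges it is at most $\alpha(1+\beta\Sigma)$ for a constant $\alpha<1$. Thus $\|\cT v-\cT\tilde v\|\leq\alpha\|v-\tilde v\|$.

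It follows that $v_n(m)-v_n(0)=v(m)+O(\alpha^n(1+m))$ for some function $v$ with $v(0)=0$. Concavity, the bounds on slopes, (V4), and the convexity of $v+km\log m$ all pass to the limit. The first and last of these make $v$ continuously differentiable, so $v\in\cV$. By the contraction, $\|\cT v-v\|=0$. Hence $\cT v=v+p(\lambda)$, where $p(\lambda)=\lim_n(v_{n+1}(0)-v_n(0))$. By (\ref{eq_incr}),
\begin{align}
e^{-b}-\tfrac12b^2=f(b)\leq p(\lambda)\leq f(\gamma)=(L(\gamma)-b)\E[X_\gamma]. \label{eq_p}
\end{align}

\subsection{Optimality}

Take this $v$, write $p=p(\lambda)$, and note that $0\leq V(m)\leq qS(1)m$. Fix a horizon $T$. Let $N_T=\min\{n:l_n\geq T\}$, and let $\xi\sim\exp(1)$ be the time from $T$ to the next energy arrival. The variable $N_T-1$ is at most the number of arrivals by time $T$.

Suppose that $p\geq0$, and consider any online policy with finite average AoI $\Lambda$. Replace $l_{N_T}$ by $\max\{T,l_{N_T-1}+\tau_{N_T}\}$. This preserves (\ref{eq_caus}) up to $N_T$, changes nothing before $T$, and ensures $T\leq l_{N_T}\leq T+\xi$. The event $\{N_T\geq n\}$ is determined at time $l_{n-1}$, so
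\begin{align*}
\E\left[\mathbf 1\{N_T\geq n\}\big(\phi(x_n,m_{n-1})-v(m_{n-1})\big)\right]\geq p\Pr(N_T\geq n).
\end{align*}
Each term with $n\leq N_T$ is bounded by a fixed polynomial in $T+\xi$. We may thus sum over $n$, and (\ref{eq_tel}) gives
\begin{align}
\E\int_0^{l_{N_T}}\hat a(t)dt-\lambda\E[l_{N_T}]+\E[V(m_{N_T})]\geq p\,\E[N_T]. \label{eq_ver}
\end{align}
The function $\hat a$ starts at zero, has slope one, and jumps only downward. Hence $\hat a(T^-)^2\leq2\int_0^T\hat a(t)dt$, and $\E[\hat a(T^-)^2]=O(T)$. The area between $T$ and $l_{N_T}$ is at most $\xi\hat a(T^-)+\frac12\xi^2$, and $m_{N_T}\leq\xi+\hat a(T^-)/q$. Both have mean $O(\sqrt T)$. Also, $[0,T]$ is cut into $N_T$ pieces, so $\int_0^T\hat a(t)dt\geq T^2/(2N_T)$. Jensen's inequality then gives $\E[N_T]\geq T^2/(2\E[r(T)])$. Dividing (\ref{eq_ver}) by $T$ and letting $T\to\infty$, we get $\Lambda\geq\lambda+p/(2\Lambda)$. Therefore
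\begin{align}
p\geq0\ \Longrightarrow\ \lambda^*\geq\lambda+\frac{p}{2\lambda^*}. \label{eq_low}
\end{align}

Suppose that $p\leq0$, and use policy (\ref{eq_pol}) with the threshold of $v$, without modification. Then (\ref{eq_ver}) holds with equality, and $l_{N_T}\leq T+1+\xi$. Each $x_n$ has conditional mean at most $2$, so $\E[N_T]\geq T/2$. Thus $\E[r(T)]\leq\lambda(T+2)+pT/2$, and
\begin{align}
p\leq0\ \Longrightarrow\ \text{this policy has average AoI at most }\lambda+\frac p2. \label{eq_up}
\end{align}

Statements (\ref{eq_low}) and (\ref{eq_up}) show that $p(\lambda)$ has the sign of $\lambda^*-\lambda$, which completes (b). At $b=1$ we have $f(\gamma)\leq f(0)=0$, so $L(\gamma)\in[\lambda_0,1]$. By (\ref{eq_p}), $p\geq0$ at $b=\lambda_0$ and $p\leq0$ at $b=L(\gamma)$. This proves (a). We may therefore take $\lambda=\lambda^*$, where $p=0$, and (c) follows from Lemma~\ref{lem_thr} and (\ref{eq_up}).

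Lemmas~\ref{lem_const}, \ref{lem_loc} and \ref{lem_thr} give all of (d) except the limit. Let $s_\infty=\lim_{m\to\infty}s(m)$. Since $z\geq qm$, we have $s(z)\to s_\infty$ uniformly in $x$. Lemma~\ref{lem_loc} gives $\liminf\theta(m)\geq\ell(s_\infty)$. Whenever $\theta(m)>0$, (\ref{eq_basic}) gives $D\leq1/(qm)$ at $x=\theta(m)$, so $\limsup\theta(m)\leq\ell(s_\infty)$. Now let $m\to\infty$ in (\ref{eq_splus}), where $s_+=s$, to get $F(s_\infty)=0$. Hence $s_\infty=S_*$ and $\theta(m)\to\gamma$. \hfill\IEEEQED

\end{document}
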